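# How far weak barycenters are from having a greatest element

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak barycenters, introduced by Cazelles, Tobar and Fontbona, are the laws of the latent variables common to a family of probability distributions. On the real line, one of them dominates all the others in convex order. We determine how much of this property survives in $\mathbb R^d$, by asking how much a weak barycenter must be dilated in order to dominate all the others. For empirical measures on at most $N$ points, the worst-case dilation has exact order $\log N/\log\log N$ when $d=2$ and $N^{1-2/d}$ when $d\ge3$. The lower bounds come from explicit families, and two inputs suffice in the plane. The upper bounds do not depend on the number of inputs or on the position of their points. For every $d\ge2$, we also construct two smooth, positive, light-tailed densities for which no finite dilation is enough.

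## 1 Introduction

Optimal weak transport [7] compares two distributions through the conditional means of their couplings. Cazelles, Tobar and Fontbona [4] used it to define the *weak barycenters* of a family of distributions, and interpreted them as latent variables from which every input arises by translation and addition of conditionally centered noise. Such a variable is not unique, and a constant always qualifies. To use weak barycenters, one therefore has to select one that retains as much common information as possible.

On the real line there is a canonical choice, since one weak barycenter is greater than all the others in convex order. The authors of [4, Sec. 7] ask when such an element exists for $d\ge2$, and whether it can be constructed, for instance by regularisation. Exact existence is known to fail in general, because the multivariate convex order is not a lattice [14, 3]. This leaves room for a substitute that would be nearly as useful: a weak barycenter that dominates all the others after dilation by a fixed factor.

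The first goal of this work is to show that there is no such substitute. Already in the plane, we exhibit two smooth densities for which every dilation of every weak barycenter fails to dominate some other weak barycenter. The obstruction applies to every selection rule, and it can be seen on a one-dimensional projection.

The second goal is to measure the obstruction for finite samples, which are the inputs used in practice. For samples of size $N$, the required dilation is $1$ when $d=1$. We prove that its worst-case order is $\log N/\log\log N$ when $d=2$ and $N^{1-2/d}$ when $d\ge3$. To our knowledge, it was not previously known whether this factor is bounded in any fixed dimension $d\ge2$.

**Organisation of the paper.** Sec. 2 recalls weak barycenters and related work. Sec. 3 defines the dilation factor and states the main results. Sec. 4 presents the families giving the lower bounds, and Sec. 5 the constructions giving the upper bounds. Sec. 6 lists the remaining questions. The proofs are in the Appendix.

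## 2 Background: weak barycenters and the convex order

We write $\sigma(f)=\int f\,d\sigma$, and $D_t\sigma$ for the image of a measure $\sigma$ under $x\mapsto tx$. Two laws satisfy $\rho\le_c\nu$ if $\rho(f)\le\nu(f)$ for every convex $f$. By Strassen's theorem [16], this holds if and only if some $X\sim\rho$ and $Y\sim\nu$ satisfy $\mathbb E(Y|X)=X$. In that case $\rho$ is carried by the closed convex hull of the support of $\nu$.

**Weak barycenters.** For laws $\mu,\nu$ with finite second moments, let
$$V(\mu|\nu)=\inf\big\{\mathbb E|X-\mathbb E(Y|X)|^2:\ X\sim\mu,\ Y\sim\nu\big\}.$$
A weak barycenter of $\nu_1,\dots,\nu_n$, with positive weights $\lambda_i$ summing to one, is a minimiser of $\sum_i\lambda_iV(\cdot|\nu_i)$. We use only the following description, in which $\hat\nu$ is the centered translate of $\nu$.

**Proposition 1** ([4], Proposition 2). *A law $\mu$ is a weak barycenter if and only if its mean is the weighted average of the means of the $\nu_i$, and $\hat\mu\le_c\hat\nu_i$ for every $i$.*

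From now on, the inputs thus form a finite family $\mathcal N$ of *centered* laws. Its set of weak barycenters is
$$\mathcal B=\{\rho:\ \rho\le_c\nu\text{ for all }\nu\in\mathcal N\}.$$

**Lattice properties.** For $d=1$, the set $\mathcal B$ has a greatest element, by the lattice theorem of Kertz and Rösler [9]. Müller and Scarsini [14] studied the failure of the lattice property in higher dimension. The work closest to ours is that of Bertschinger and Rauh [3], written for the Blackwell order. They give two experiments with three states, corresponding to $d=2$, that have no greatest lower bound. We borrow their idea of testing a candidate against very simple common lower bounds. These results are qualitative and do not allow for a dilation. More recently, Krannich [12] obtained multi-marginal and dual formulations of a generalised weak barycenter problem.

**Other comparisons.** Domination in convex order up to a dilation has been established for classes of laws defined by tail or moment bounds, with a fixed reference law as the dominating measure [17, 10]. In our problem the dominating law must also lie below every input. Pinelis [15] and Guéant [8] give examples showing that the convex order is not determined by one-dimensional projections. Our upper bounds therefore cannot be read off from the case $d=1$.

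## 3 Greatest weak barycenters up to dilation

### 3.1 Definition and basic properties

**Definition 1.** For $t\ge1$, a weak barycenter $\mu\in\mathcal B$ is *$t$-greatest* if $\rho\le_cD_t\mu$ for every $\rho\in\mathcal B$. We denote by $\kappa(\mathcal N)\in[1,\infty]$ the infimum of the $t$ for which a $t$-greatest weak barycenter exists.

In terms of latent variables, $X\sim\mu$ is $t$-greatest when every other common latent variable $X'$ can be coupled with it so that $X'=t\,\mathbb E(X|X')$. The number $\kappa(\mathcal N)$ does not depend on the weights and is invariant under linear changes of coordinates.

It will be convenient to work with measures that are neither centered nor normalised. Let $\mathcal F$ be the set of convex functions $f:\mathbb R^d\to[0,\infty)$ with $f(0)=0$. For $f\in\mathcal F$, convexity and Jensen's inequality give
$$t\,\sigma(f)\le D_t\sigma(f)\qquad\text{for }t\ge1,\tag{1}$$
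$$p\,f\Big(\frac1p\int x\,d\sigma\Big)\le\sigma(f)\qquad\text{if }\sigma\text{ has mass at most }p.\tag{2}$$
We write $\sigma\preceq\tau$ if $\sigma(f)\le\tau(f)$ for all $f\in\mathcal F$. This is a variant of the extended convex order of [2]. For centered laws it coincides with $\le_c$, as one sees by subtracting a supporting affine function at $0$.

A compactly supported measure $m$ of mass at most $1$ is called *admissible* if $m\preceq\nu$ for all $\nu\in\mathcal N$. We also use a variant of the zonoid trimmed regions of Koshevoy and Mosler [11]. For $0<p\le1$, let
$$K_p(\nu)=\Big\{\frac1p\int y\,g(y)\,d\nu(y):\ 0\le g\le1,\ \nu(g)\le p\Big\},\qquad K_p=\bigcap_{\nu\in\mathcal N}K_p(\nu).$$

**Lemma 1.** *The sets $K_p$ are compact, convex and contain $0$. Moreover, for every $\rho\in\mathcal B$:*

- *(a) $K_1=-K_1$, and $K_q\subset K_p\subset(q/p)K_q$ for $p\le q$.*
- *(b) If $x\in K_p$, then $p\delta_x$ is admissible.*
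- *(c) If $\rho(A)\le p$, then $\int_Ax\,d\rho\in pK_p$. If $A$ is a convex Borel set disjoint from $K_p$, then $\rho(A)<p$.*
- *(d) If all inputs are finitely supported with atoms of mass at least $p$, then $\rho(K_p)=1$.*

**Lemma 2.** *Let $m$ be admissible and $w=\int x\,dm$. Then*
$$\bar m=\tfrac12m+\tfrac12\delta_{-w}+\tfrac12\big(1-m(\mathbb R^d)\big)\delta_0$$
*is a weak barycenter. In particular, if $\rho\preceq D_tm$ for some $t\ge1$ and all $\rho\in\mathcal B$, then $\bar m$ is $2t$-greatest.*

### 3.2 Main results

Let $\kappa_d(N)$ be the supremum of $\kappa(\mathcal N)$ over all finite families of centered empirical measures in $\mathbb R^d$, each on at most $N$ points, with repetitions allowed. Let $\kappa_d^{\rm pair}(N)$ be the same supremum over families of two measures. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

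**Theorem 1.** *For every $N\ge16$,*
$$c\,\frac{\log N}{\log\log N}\le\kappa_2^{\rm pair}(N)\le\kappa_2(N)\le C\,\frac{\log N}{\log\log N},$$
*and, for every $d\ge3$,*
$$c\,N^{1-2/d}\le\kappa_d(N)\le C\,N^{1-2/d}.$$

Theorem 1 follows from Propositions 2, 3, 5 and 6 below. For general inputs, neither smoothness nor light tails make the factor finite.

**Theorem 2.** *For every $d\ge2$ there are centered laws $\nu_1,\nu_2$ on $\mathbb R^d$, with positive $C^\infty$ densities and $\int e^{|z|^2}d\nu_i(z)<\infty$, such that $\kappa(\{\nu_1,\nu_2\})=\infty$. More precisely, for every weak barycenter $\mu$ and every $t\ge1$, there are a weak barycenter $\rho$ with three atoms and a function $f=(\langle u,\cdot\rangle-\gamma)_+$, with $\gamma>0$, such that*
$$\rho(f)>D_t\mu(f)\ge t\,\mu(f).$$

Thus, whichever weak barycenter a procedure returns for this pair, another one has an arbitrarily larger expected excess over some threshold in some direction.

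**Remark 1.** Repeated points are not needed for the lower bounds. Split each repeated point $y$ of an input $\nu$ into distinct points $y+w$ with average $y$ and $w\in K_1(\nu)$, and call the result $\nu'$. From $f(y+w)\le\frac12f(2y)+\frac12f(2w)$ and (2), we get $\nu\le_c\nu'\le_cD_2\nu$. If $\mu'$ is $t$-greatest for the new family, then $D_{1/2}\mu'$ is $2t$-greatest for the old one. Hence $\kappa$ decreases by a factor of at most $2$.

## 4 Lower bounds via explicit families

In each example, the inputs allow a latent variable to take any one of many rare, large values. They do not allow it to take many of them, even after a large dilation.

### 4.1 The plane

Fix an integer $M\ge2$, and put $b=16M^3$, $N=b^M$ and $v_a=b^a(1,a)$ for $1\le a\le M$. The points $v_a$ lie on the convex curve $y=x\log_bx$. Define
$$\nu_1=\tfrac1N\delta_{N(1,0)}+\tfrac1N\delta_{N(1,M)}+\big(1-\tfrac2N\big)\delta_{z_1},\qquad
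\nu_2=\sum_{a=1}^Mb^{-a}\delta_{v_a}+\Big(1-\sum_{a=1}^Mb^{-a}\Big)\delta_{z_2},\tag{3}$$
where $z_1,z_2$ make the two laws centered. All weights are multiples of $1/N$.

**Proposition 2.** *The pair (3) satisfies $\kappa\ge M/8$. Consequently $\kappa_2^{\rm pair}(N)\ge c\log N/\log\log N$ for all $N\ge16$.*

The input $\nu_1$ bounds the expected positive part of the first coordinate. The support of $\nu_2$ forces the $M$ scales to use separate shares of that bound. Theorem 2 is obtained by superposing smoothed copies of (3) at widely separated scales.

### 4.2 Dimension at least three

Here a single scale suffices, because a circular cone has many well-separated extreme rays.

**Proposition 3.** *For $d\ge3$ and $N\ge4d$, there is a finite family of empirical measures on $N$ points with $\kappa\ge cN^{1-2/d}$. Its members are isometric copies of one measure with $d+1$ atoms.*

The size of this family grows with $N$. Two inputs already force polynomial growth.

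**Proposition 4.** *For $d\ge3$, $\kappa_d^{\rm pair}(N)\ge cN^{(d-2)/(2d-2)}$.*

## 5 Upper bounds via trimmed regions

The regions $K_p$ cut space into layers, and Lemma 1(c) limits the mass that any weak barycenter can put in each part of a layer. We spread this mass onto one fixed admissible measure and then apply Lemma 2. Below, $B$ is the Euclidean unit ball, $h_K$ the support function of $K$, and $|K|$ its volume.

### 5.1 The plane

The first lemma is a one-sided, approximate form of the classical fact that symmetric planar convex bodies are zonoids.

**Lemma 3.** *Let $K\subset\mathbb R^2$ be a convex body with $rB\subset K\subset rRB$. There are points $x_0,\dots,x_n\in\partial(2K)$ and linear forms $\ell_0,\dots,\ell_{n-1}$ such that:*

- *(i) the cones $Q_i=\mathbb R_+x_i+\mathbb R_+x_{i+1}$ cover the plane, $\ell_i(x_i)=\ell_i(x_{i+1})=1$, and $\ell_i\le1$ on $K$;*
- *(ii) $h_K(u)\le\max_i\langle u,x_i\rangle_+$ and $\sum_i\langle u,x_i\rangle_+\le16h_K(u)$ for all $u$;*
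- *(iii) $n+1\le16(2+\log_2R)$.*

Treating these points separately would cost a factor $n$ in each layer. The next lemma handles them together, at the price of a dilation of order $n^{1/3}$.

**Lemma 4.** *Let $d=2$, let $x_0,\dots,x_n\in2K_p$ satisfy (ii) for $K=K_p$, and let $s\ge2$ satisfy $s^3\ge n+1$. Then*
$$\frac{sp}5\sum_{i=0}^n\delta_{x_i/(256s)}\preceq\nu\qquad\text{for all }\nu\in\mathcal N.$$

**Proposition 5.** *Let $d=2$ and $N\ge16$. If all inputs are finitely supported with atoms of mass at least $1/N$, then $\kappa(\mathcal N)\le C\log N/\log\log N$.*

### 5.2 Dimension at least three

We now spread mass over Macbeath regions, a standard tool of convex approximation [6, 1]. The next lemma plays the role of Dudley's bound for approximation by polytopes [5]. The exponent is $(d-2)/2$ in place of $(d-1)/2$, because the tolerance is a dilation about the origin. The proof uses Minty's change of variables for monotone sets [13].

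**Lemma 5.** *Let $d\ge3$ and $1\le k\le d$. Let $G\subset\mathbb R^k$ be a convex body with $rB\subset G\subset rRB$, and set $\mathsf M(x)=\{h:x\pm h\in2G\}$. Then*
$$\int_G\frac{dx}{|\mathsf M(x)|}\le CR^{(d-2)/2}.$$

**Proposition 6.** *Let $d\ge3$ and $N\ge2$. If all inputs are finitely supported with atoms of mass at least $1/N$, then $\kappa(\mathcal N)\le CN^{1-2/d}$.*

## 6 Discussion

The greatest weak barycenter of the real line has no general counterpart in higher dimension, even up to dilation. For samples of size $N$, Theorem 1 gives the optimal order of the loss in every dimension.

Three questions are not settled here. For $d\ge3$ and two inputs, we only locate the worst-case factor between the orders $N^{(d-2)/(2d-2)}$ and $N^{1-2/d}$. We have not tried to optimise the dependence of the constants on $d$. Finally, our examples are strongly skewed, and the factor may be much smaller for typical samples from regular distributions.

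## Appendix A. Proofs of Section 3.1

**Proof of Lemma 1.** The functions $g$ defining $K_p(\nu)$ form a weak-$*$ compact convex subset of $L^\infty(\nu)$ containing $0$. This gives the first assertion.

(a) The support function of $K_1(\nu)$ is $u\mapsto\nu(\langle u,\cdot\rangle_+)$, which is even because $\nu$ is centered. Replacing $g$ by $(p/q)g$ gives $K_q\subset K_p$. The inclusion $pK_p\subset qK_q$ is immediate.

(b) Apply (2) to $\sigma=g\nu$.

(c) Fix $\nu\in\mathcal N$, take $X\sim\rho$ and $Y\sim\nu$ with $\mathbb E(Y|X)=X$, and let $g(Y)=\mathbb P(X\in A|Y)$. Then $\nu(g)=\rho(A)$ and $\int yg\,d\nu=\int_Ax\,d\rho$, which proves the first claim. If $A$ is convex and $q=\rho(A)\ge p$, then $q^{-1}\int_Ax\,d\rho$ belongs both to $A$ and to $K_q\subset K_p$.

(d) Every atom of $\nu$ belongs to $K_p(\nu)$, and $\rho$ is carried by the convex hull of these atoms. ∎

**Proof of Lemma 2.** The measure $\bar m$ is a centered probability measure. For $\nu\in\mathcal N$ and every $u$,
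$$\langle u,w\rangle\le m(\langle u,\cdot\rangle_+)\le\nu(\langle u,\cdot\rangle_+).$$
Hence $w\in K_1$. By Lemma 1(a,b), $\delta_{-w}$ is admissible, so $\bar m\preceq\nu$ and $\bar m\in\mathcal B$. For the last claim, (1) gives $D_tm(f)\le2D_t\bar m(f)\le D_{2t}\bar m(f)$ for $f\in\mathcal F$. ∎

## Appendix B. Proofs of Section 4 and of Theorem 2

**Proof of Proposition 2.** Each $b^{-a}\delta_{v_a}$ is admissible. Indeed, it is a submeasure of $\nu_2$. For $\nu_1$, apply (2) to the submeasure
$$\tfrac1N\big(1-\tfrac aM\big)\delta_{N(1,0)}+\tfrac1N\tfrac aM\,\delta_{N(1,M)},$$
which has mass $1/N\le b^{-a}$ and first moment $(1,a)=b^{-a}v_a$.

In coordinates $(x,y)$, let $\xi_a=ax-y$ and $\psi_a=(\xi_a-b^a/8)_+$ for $1\le a\le M+1$. Define
$$f_a=\Big(\xi_a+\frac x2-\frac{b^a}4\Big)_+\quad(1\le a\le M),\qquad g_1=\tfrac12(x-1)_+,\qquad g_2=2\sum_{a=1}^{M+1}\psi_a.$$
These functions belong to $\mathcal F$, are Lipschitz and vanish near $0$. Since $\xi_a(v_a)=0$,
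$$\sum_{a=1}^Mb^{-a}f_a(v_a)=\frac M4.\tag{4}$$
The identity $\xi_a+x/2=\xi_{a+1}-x/2$ gives
$$f_a\le\psi_a+\psi_{a+1}+\tfrac12\Big(\min\Big\{x-\frac{b^a}4,\ \frac{b^{a+1}}4-x\Big\}\Big)_+.$$
The last term is at most $g_1$, and at each point it is nonzero for at most one $a$. Therefore
$$\sum_{a=1}^Mf_a\le g_1+g_2.\tag{5}$$

We have $\xi_a(v_j)=(a-j)b^j\le b^{a-1}$ for all $j$. Also $z_2=-\beta\,(M,M(M+1)/2)$ with $1\le\beta\le2$, so $\xi_a(z_2)\le2M^2$. Thus $M\xi_a\le2M^3b^{a-1}=b^a/8$ on the support of $\nu_2$. Since moreover $\nu_1(x_+)=2$,
$$D_t\nu_1(g_1)\le t\quad\text{and}\quad D_t\nu_2(g_2)=0\qquad\text{for }1\le t\le M.\tag{6}$$

Suppose that $\mu$ is $t$-greatest with $t\le M$. Let $\rho_a\in\mathcal B$ be obtained from $b^{-a}\delta_{v_a}$ by Lemma 2. Using (4)–(6) and $D_t\mu\le_cD_t\nu_i$, we get
$$\frac M8\le\sum_a\rho_a(f_a)\le D_t\mu(g_1+g_2)\le t.$$
So $\kappa\ge M/8$.

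For large $N$, the largest $M$ with $(16M^3)^M\le N$ is of order $\log N/\log\log N$. For bounded $N$ we use $\kappa\ge1$. ∎

**Proof of Theorem 2.** We mark the objects of the preceding proof with a superscript $M\ge2$. We place the measures in $\mathbb R^2\times\{0\}\subset\mathbb R^d$ and let the functions depend on the first two coordinates.

Let $\sigma_i^M=\nu_i^M*\chi_M$, where $\chi_M$ is a centered law with a smooth, compactly supported density. We take this density positive on a ball so large that both $\sigma_i^M$ have positive density on the unit ball. We also take the first absolute moment of $\chi_M$ so small that
$$D_t\sigma_1^M(g_1^M)+D_t\sigma_2^M(g_2^M)\le t+1\qquad\text{for }1\le t\le M.\tag{7}$$
This is possible by (6), since the $g_i^M$ are Lipschitz. Note that $\nu_i^M\le_c\sigma_i^M$.

Choose scales $\Lambda_M\ge M$ recursively, and set
$$\tau_i^M=D_{\Lambda_M}\sigma_i^M,\qquad G_i^M(z)=g_i^M(Mz/\Lambda_M).$$
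As $g_i^M$ vanishes near $0$, we can take $\Lambda_M$ so large that $\tau_i^L(G_i^M)=0$ for all $L<M$ and $i=1,2$.

Next choose $\varepsilon_M>0$ recursively, so small that
$$\varepsilon_M\tau_i^M(G_i^L)\le2^{-M}\varepsilon_L\qquad(L<M,\ i=1,2),\tag{8}$$
and that both $\varepsilon_M\tau_i^M(e^{|\cdot|^2})$ and the $C^M$ norm of the density of $\varepsilon_M\tau_i^M$ are at most $2^{-M}$. Multiply all $\varepsilon_M$ by one constant so that they sum to $1$. This preserves (8). The laws
$$\nu_i=\sum_{M\ge2}\varepsilon_M\tau_i^M\qquad(i=1,2)$$
are centered, integrate $e^{|\cdot|^2}$, and have positive $C^\infty$ densities.

Fix a weak barycenter $\mu$ of this pair, a number $t\ge1$ and an integer $M>8(t+2)$. Let $b,v_a,f_a$ correspond to this $M$, and put $\tilde f_a(z)=f_a(z/\Lambda_M)$. We have
$$\varepsilon_Mb^{-a}\delta_{\Lambda_Mv_a}\preceq\varepsilon_M\tau_i^M\preceq\nu_i .$$
Lemma 2 and (4) therefore give three-point weak barycenters $\rho_a$ with $\sum_a\rho_a(\tilde f_a)\ge\varepsilon_MM/8$.

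On the other hand, by (5),
$$\sum_aD_t\mu(\tilde f_a)\le\sum_{i=1}^2\sum_{L\ge2}\varepsilon_L\int g_i^M(tz/\Lambda_M)\,d\tau_i^L(z).$$
The integrand is at most $G_i^M$. So the terms with $L<M$ vanish, and those with $L>M$ total at most $\varepsilon_M$ by (8). The terms with $L=M$ total at most $\varepsilon_M(t+1)$ by (7). Since $t+2<M/8$, some $a$ satisfies $\rho_a(\tilde f_a)>D_t\mu(\tilde f_a)$. ∎

**Proof of Proposition 3.** Write points as $(x,y)\in\mathbb R^{d-1}\times\mathbb R$. Let $R=\lfloor N/(2d)\rfloor$ and $r=R-1\ge1$, and consider the truncated cone
$$T=\{|x|\le y+1\le R\}.$$
For a unit vector $\theta\in\mathbb R^{d-1}$, choose an orthonormal basis $\theta,\theta_2,\dots,\theta_{d-1}$ and set
$$\alpha_1=\frac{1+y-\langle\theta,x\rangle}N,\qquad\alpha_i=\frac{R+\langle\theta_i,x\rangle}N\ \ (2\le i<d),\qquad\alpha_d=\frac{R+y}N,\qquad\alpha_0=1-\sum_{i=1}^d\alpha_i.$$
These affine functions are the barycentric coordinates of a simplex $\Delta_\theta$, with vertices $w_0,\dots,w_d$. On $T$ we have $0\le\alpha_i\le2R/N\le1/d$ for $i\ge1$, so $T\subset\Delta_\theta$.

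The law $\nu_\theta=\sum_i\alpha_i(0)\delta_{w_i}$ is centered, and its weights are multiples of $1/N$. Every convex $f$ satisfies $f\le\sum_i\alpha_if(w_i)$ on $\Delta_\theta$. Hence every centered law on $T$ is below $\nu_\theta$ in convex order.

Take $\mathcal N=\{\nu_\theta:\theta\in\Theta\}$, where $\Theta$ is a finite set of unit vectors such that $|x|\le(1+2/r)\max_{\theta\in\Theta}\langle\theta,x\rangle$ for all $x$. Let $\mu$ be $t$-greatest and put $\varepsilon=2t/r$. We may assume $\varepsilon\le1/2$, since otherwise $t>r/4$. The inequalities $\alpha_1\ge0$ show that $D_t\mu$ is carried by
$$\Omega=\{|x|\le(1+\varepsilon)(y+t)\}.$$

Choose $M\ge c\,\varepsilon^{-(d-2)/2}$ unit vectors $\omega_a\in\mathbb R^{d-1}$ at mutual distances at least $4\sqrt\varepsilon$, and let
$$f_a=\big(\langle\omega_a,x\rangle-(1-\varepsilon)(y+t)\big)_+.$$
On $\Omega$ we have $f_a\le2\varepsilon(y+t)$. If $f_a>0$ at a point of $\Omega$, then $\langle\omega_a,x\rangle>(1-2\varepsilon)|x|$, so $x/|x|$ is at distance less than $2\sqrt\varepsilon$ from $\omega_a$. This can happen for at most one $a$. As $\mu$ is centered,
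$$\sum_aD_t\mu(f_a)\le2\varepsilon t.$$

The centered law $\rho_a$ on the two points $r(\omega_a,1)$ and $-\frac12(\omega_a,1)$ of $T$ belongs to $\mathcal B$. It satisfies
$$\rho_a(f_a)\ge\frac{\varepsilon r-t}{2r+1}\ge\frac\varepsilon6.$$
Thus $12t\ge M\ge c(r/t)^{(d-2)/2}$, which gives $t\ge cN^{1-2/d}$. ∎

**Proof of Proposition 4.** We may assume that $N$ is large. Let $M=\lfloor N^{(d-2)/(2d-2)}\rfloor$. Choose $M$ unit vectors $\omega_a\in\mathbb R^{d-1}$ at mutual distances at least $4\sqrt\varepsilon$, where $\varepsilon=cM^{-2/(d-2)}\le1/2$.

Let $\nu_1$ give mass $1/N$ to each point $N(\pm\sqrt d\,e_i,1)$, $1\le i\le d-1$. Let $\nu_2$ give mass $1/N$ to each $v_a=N(\omega_a,1)$. In both laws, put the remaining mass at the point that makes the law centered. Since $\omega_a\in\operatorname{conv}(\pm\sqrt d\,e_i)$, inequality (2) shows that $N^{-1}\delta_{v_a}$ is admissible.

Let $\mu$ be $t$-greatest. The support of $\nu_2$ lies in $\{|x|\le y+4M\}$, so $D_t\mu$ is carried by $\{|x|\le y+4tM\}$. On this set the functions
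$$f_a=\big(\langle\omega_a,x\rangle-(1-\varepsilon)y-4tM\big)_+$$
are at most $\varepsilon y_+$. At each of its points at most one of them is positive, because $f_a>0$ implies $\langle\omega_a,x\rangle>(1-\varepsilon)|x|$. By Lemma 2,
$$\frac M2\Big(\varepsilon-\frac{4tM}N\Big)\le\sum_aD_t\mu(f_a)\le\varepsilon\,D_t\nu_1(y_+)\le2d\varepsilon t.$$
Hence $t\ge\min\{\varepsilon N/(8M),\,M/(8d)\}$. Both terms are at least $cN^{(d-2)/(2d-2)}$. ∎

## Appendix C. Proofs of Section 5

**A common normalisation.** In Propositions 5 and 6, let $E$ be the span of $K_1$ and $k=\dim E$. By Lemma 1(a,d), the space $E$ contains every $K_p$ and carries every weak barycenter. If $k=0$ there is nothing to prove.

Otherwise, John's theorem for the symmetric body $K_1$ gives a Euclidean structure on $E$ with $B\subset K_1\subset\sqrt d\,B$. Balls and volumes are then taken in $E$, and
$$B\subset K_p\subset(\sqrt d/p)B.\tag{9}$$
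Let $e_1,\dots,e_k$ be an orthonormal basis and $m_*$ the uniform law on the points $\pm e_i$. It is admissible by Lemma 1(b). Since $B\subset\operatorname{conv}(\pm\sqrt d\,e_i)$, inequality (1) gives
$$\max_{rB}f\le2d\,D_{\sqrt d\,r}m_*(f)\le D_{Cr}m_*(f)\qquad(f\in\mathcal F,\ r>0).\tag{10}$$

**Proof of Lemma 3.** Start from any $x_0\in\partial(2K)$. Given $x_i$, take the supporting line of $K$ through $x_i$ that touches $K$ on the counterclockwise side. Write it as $\{\ell_i=1\}$, let $q_i$ be a contact point, and let $x_{i+1}$ be the second intersection of the line with $\partial(2K)$. Then $q_i\in[x_i,x_{i+1}]$.

The polar angle increases at each step by less than $\pi$. The increments are also bounded below. Indeed, $q_i+rB\subset2K$, so the triangle $0x_ix_{i+1}$ has area at least $r^2$, and it lies in $2rRB$. Stop at the first $n$ for which the total increase is at least $2\pi$. The total is then less than $3\pi$, and (i) holds. By (i), the triangles $0x_ix_{i+1}$ cover $K$, which gives the first inequality in (ii).

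Fix $u\ne0$ and view $\langle u,\cdot\rangle$ on $\partial(2K)$ as a function of the polar angle. It is positive on open intervals of length $\pi$, repeated with period $2\pi$. By convexity, on each such interval it is first nondecreasing and then nonincreasing. Our range of angles meets at most two of these intervals. So the indices with $\langle u,x_i\rangle>0$ split into at most four runs of consecutive indices, each lying in an interval of monotonicity.

Suppose that $i$ and $i+1$ are in the same run. The point $2q_i\in\partial(2K)$ has an intermediate angle, so
$$\max\{\langle u,x_i\rangle,\langle u,x_{i+1}\rangle\}\ge2\langle u,q_i\rangle\ge2\min\{\langle u,x_i\rangle,\langle u,x_{i+1}\rangle\}.$$
The values in a run are thus monotone, change by a factor of at least $2$ at each step, and are at most $2h_K(u)$. Each run sums to at most $4h_K(u)$, which proves (ii).

Finally, each $x_i$ satisfies $r\le\langle u,x_i\rangle\le2rR$ for one of the four vectors $u=\pm e_1,\pm e_2$. A run has at most $2+\log_2R$ values in this range. This proves (iii). ∎

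**Proof of Lemma 4.** Fix $\nu\in\mathcal N$ and put $y_i=x_i/256\in K_p$.

*Step 1.* We show that, for every sublinear $h:\mathbb R^2\to[0,\infty)$ and every $\gamma\ge0$,
$$p\sum_i(h(y_i)-\gamma)_+\le\nu\big((h-\gamma)_+\big).\tag{11}$$
By adding $\varepsilon|\cdot|$ and letting $\varepsilon\to0$, we may assume that $h$ is the support function of a convex body with $0$ in its interior. Lemma 3 for that body gives vectors $u_l$ with $h\le\max_l\langle u_l,\cdot\rangle_+$ and $\sum_l\langle u_l,\cdot\rangle_+\le16h$. Then
$$\begin{aligned}
p\sum_i(h(x_i)-256\gamma)_+&\le p\sum_l\sum_i(\langle u_l,x_i\rangle-256\gamma)_+\\
&\le16\sum_lp\,(h_{K_p}(u_l)-16\gamma)_+\\
&\le16\sum_l\nu\big((\langle u_l,\cdot\rangle-16\gamma)_+\big)\\
&\le256\,\nu\big((h-\gamma)_+\big).
\end{aligned}$$
The second and fourth lines use (ii) and the elementary inequality $\sum_j(a_j-\gamma)_+\le(\sum_j(a_j)_+-\gamma)_+$. The third line uses Lemma 1(b). Dividing by $256$ gives (11).

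*Step 2.* Let $f\in\mathcal F$ and $F=\nu(f)/p$, which we may assume finite. Let $\langle w_i,\cdot\rangle-\gamma_i$ be a supporting affine function of $f$ at $y_i/s$. Then $\gamma_i\ge0$ and
$$0\le sf(y_i/s)=\langle w_i,y_i\rangle-s\gamma_i.$$
By Lemma 1(b), $F\ge f(y_i)\ge\langle w_i,y_i\rangle-\gamma_i\ge(s-1)\gamma_i\ge\gamma_i$. So the indices are partitioned by the sets
$$S_l=\{i:Fs^{-l-1}<\gamma_i\le Fs^{-l}\}\quad(l=0,1,2),\qquad S_3=\{i:\gamma_i\le Fs^{-3}\}.$$
For nonempty $S_l$, let $h_l=\max_{i\in S_l}\langle w_i,\cdot\rangle_+$. Then $(h_l-Fs^{-l})_+\le f$, so (11) gives
$$\sum_{i\in S_l}(h_l(y_i)-Fs^{-l})_+\le F.$$
For $i\in S_l$ with $l\le2$, we have $sf(y_i/s)\le(h_l(y_i)-Fs^{-l})_+$. For $l=3$, the same holds after adding $Fs^{-3}$ on the right. Summing,
$$\sum_isf(y_i/s)\le4F+(n+1)Fs^{-3}\le5F,$$
which is the claim. ∎

**Proof of Proposition 5.** The hypothesis is preserved when $N$ increases, so we may assume that $N$ is large. Put
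$$s=\big(16(3+\log_2N)\big)^{1/3},\qquad J=\lceil\log N/\log s\rceil,\qquad p_j=s^{-j}.$$
Then $s^2\le J\le C\log N/\log\log N$.

For $2\le j<J$, let $x_{j,i}$, $0\le i\le n_j$, be the points of Lemma 3 for $K_{p_j}$. If $k=1$, take instead the two endpoints of $2K_{p_j}$, and as cones the two half-lines of $E$, each with its single generator. Properties (i)–(iii) then hold with $E$ in place of the plane, and the argument is unchanged.

By (9) and (iii), $n_j+1\le16(3+j\log_2s)\le s^3$. The measure
$$m_j=\frac{sp_j}5\sum_i\delta_{x_{j,i}/(256s)}$$
has mass at most $\frac{16}5s^{1-j}(3+j\log_2s)$. For large $s$, this is at most $1$ for every $j\ge2$. Hence $m_j$ is admissible, by Lemma 4.

Let $\rho\in\mathcal B$ and $f\in\mathcal F$. By Lemma 1(a,d), $\rho$ is carried by the union of $2K_{p_2}\subset3s^2B$ and the layers
$$A_j=2K_{p_{j+1}}\setminus2K_{p_j}\subset2sK_{p_j}\qquad(2\le j<J).$$
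Fix $j$ and write $x_i=x_{j,i}$. A point $x=\alpha x_i+\beta x_{i+1}$ of $A_j\cap Q_i$ satisfies $1<\alpha+\beta=\ell_i(x)\le2s$. By convexity,
$$f(x)\le\frac{\ell_i(x)}{2s}\big(f(2sx_i)+f(2sx_{i+1})\big).$$
The half-plane $\{\ell_i>1\}$ misses $K_{p_j}$. Lemma 1(c) thus gives first $\rho(A_j\cap Q_i)\le p_j$, and then $\int_{A_j\cap Q_i}\ell_i\,d\rho\le p_j$. Summing over $i$,
$$\int_{A_j}f\,d\rho\le\frac{p_j}s\sum_if(2sx_{j,i})=\frac5{s^2}\,D_{512s^2}m_j(f).$$

Let $m'$ be the average of the $m_j$, and let $m=(m_*+m')/2$. This measure is admissible and does not depend on $\rho$. By (10), (1) and $J\ge s^2$,
$$\rho(f)\le D_{Cs^2}m_*(f)+\frac{5J}{s^2}D_{512s^2}m'(f)\le D_{CJ}m(f).$$
Lemma 2 concludes the proof. ∎

**Proof of Lemma 5.** By scaling, take $r=1$. The polar body $G^\circ$ is then contained in $B$.

*Step 1: reduction to a volume in $G\times G^\circ$.* For $x\in G$, let $\Gamma_x=\{y\in G^\circ:\langle x,y\rangle\ge-1\}$. This is a convex body with $0$ in its interior. Choose $y_1,\dots,y_k\in\Gamma_x$ maximising $\delta=|\det(y_1,\dots,y_k)|$. Then $|\Gamma_x|\ge\delta/k!$. By Cramer's rule, each $y\in\Gamma_x$ has coordinates in $[-1,1]$ in this basis.

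The symmetric set $H=\{h:\sum_i|\langle h,y_i\rangle|\le1\}$ has volume $2^k/(k!\,\delta)$, and $\langle h,y\rangle\le1$ on $H\times\Gamma_x$. Let $h\in H$ and $y\in G^\circ$. If $y\in\Gamma_x$, then $\langle x+h,y\rangle\le2$. Otherwise $y/|\langle x,y\rangle|\in\Gamma_x$, so $\langle x+h,y\rangle\le0$. Hence $H\subset\mathsf M(x)$, and $1/|\mathsf M(x)|\le(k!)^2|\Gamma_x|$. It remains to bound the volume of
$$S=\{(x,y)\in G\times G^\circ:\langle x,y\rangle\ge-1\}.$$

*Step 2: dyadic pieces.* For $a\in\{R,R/2,\dots\}$ and $b\in\{1,1/2,\dots\}$, let $S_{ab}$ be the part of $S$ where $a/2<|x|\le a$ and $b/2<|y|\le b$. If $ab\le8$, then $|S_{ab}|\le C(ab)^k\le C(ab)^{1/2}$.

Suppose that $ab>8$ and that $S_{ab}$ is nonempty. On $S_{ab}$ we have $|\langle x,y\rangle|\le1$ and $|x||y|>2$. So the angle between $x$ and $y$ lies in $[\pi/3,2\pi/3]$, and in particular $k\ge2$.

Apply the map $(x,y)\mapsto(\sqrt{b/a}\,x,\sqrt{a/b}\,y)$. It preserves volume and all pairings $\langle x,y'\rangle$, and it brings both norms into $(\sqrt{ab}/2,\sqrt{ab}]$. Let $(x,y)$ and $(x+h,y-h)$ both belong to the image. Then
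$$\langle x+h,y\rangle\le1,\qquad\langle x,y-h\rangle\le1,\qquad\langle x+h,y-h\rangle\ge-1.$$
Together with $|\langle x,y\rangle|\le1$, these give
$$\langle h,y\rangle\le2,\qquad\langle h,x\rangle\ge-2,\qquad|h|^2\le2+\langle h,y\rangle-\langle h,x\rangle.$$
Hence $|h|^2\le6$, $|\langle h,x\rangle|\le4$ and $|\langle h,y\rangle|\le4$. In view of the angle between $x$ and $y$, such vectors $h$ fill a volume of at most $C/(ab)$.

This bounds the volume of each fibre of $(x,y)\mapsto x+y$. The sum $x+y$ lies in $2\sqrt{ab}\,B$, so Fubini's theorem yields
$$|S_{ab}|\le C(ab)^{k/2-1}\le C(ab)^{(d-2)/2}.$$
Summing the geometric series in $a$ and $b$ gives $|S|\le C(R^{1/2}+R^{(d-2)/2})\le CR^{(d-2)/2}$. ∎

**Proof of Proposition 6.** Put
$$t=N^{1-2/d},\qquad J=\lceil\log_2N\rceil,\qquad p_j=2^{-j},\qquad G_j=K_{p_j}+tB.$$
By Lemma 1(a) and (9), we have $G_j\subset G_{j+1}\subset2G_j$ and $tB\subset G_j\subset(t+\sqrt d\,2^j)B$. Let $\rho\in\mathcal B$ and $f\in\mathcal F$. By Lemma 1(d), $\rho$ is carried by the union of $4G_0\subset CtB$ and the layers $A_j=4G_{j+1}\setminus4G_j$, $0\le j<J$.

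*Step 1: one layer.* Fix $j$. Let $\|\cdot\|$ be the gauge of $G_j$, which is sublinear but need not be even, and let $\mathsf M_j(x)=\{h:x\pm h\in20G_j\}$. For $x\in A_j$ we have $4<\|x\|\le8$. The set $U_x=x+\frac1{12}\mathsf M_j(x)$ is symmetric about $x$ and contained in $10G_j$, so
$$f(x)\le\frac1{|U_x|}\int_{U_x}f(z)\,dz.\tag{12}$$

Let $z=x+h_0/12$ with $h_0\in\mathsf M_j(x)$. We have the standard inclusions
$$\tfrac{11}{12}\mathsf M_j(x)\subset\mathsf M_j(z)\subset\tfrac{13}{12}\mathsf M_j(x).$$
They follow from the identities
$$z\pm\tfrac{11}{12}h=\tfrac1{12}(x+h_0)+\tfrac{11}{12}(x\pm h),\qquad x\pm\tfrac{12}{13}h=\tfrac{12}{13}(z\pm h)+\tfrac1{13}(x-h_0).$$
Writing $V_z=z+\frac1{11}\mathsf M_j(z)$, we deduce that
$$|U_x|\ge13^{-k}|\mathsf M_j(z)|\qquad\text{and}\qquad x\in V_z\subset x+\tfrac2{11}\mathsf M_j(x).$$
For $h\in\mathsf M_j(x)$,
$$\big\|x+\tfrac2{11}h\big\|\ge2\|x\|-\big\|x-\tfrac2{11}h\big\|\ge\tfrac{13}{11}\|x\|-\tfrac{40}{11}>1.$$
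So the convex set $V_z$ misses $K_{p_j}$, and $\rho(V_z)<p_j$ by Lemma 1(c).

It follows that $\rho\{x\in A_j:z\in U_x\}\le p_j$ for every $z$. Integrating (12) and applying Fubini's theorem, we obtain
$$\int_{A_j}f\,d\rho\le13^dp_j\int_{10G_j}\frac{f(z)}{|\mathsf M_j(z)|}\,dz.\tag{13}$$

*Step 2: summing the layers.* Let $\pi_j$ be the nearest-point projection onto $K_{p_j}$. For $z\in10G_j$ we have $|z/10-\pi_j(z/10)|\le t$, so by convexity
$$f(z)\le f\big(20\pi_j(z/10)\big)+\max_{20tB}f.\tag{14}$$
Let $\eta_j$ be the image of the measure $\mathbf 1_{10G_j}(z)\,dz/|\mathsf M_j(z)|$ under $z\mapsto\pi_j(z/10)$, and let $I_j$ be its mass. Lemma 5 with $G=10G_j$ gives $I_j\le C(1+2^j/t)^{(d-2)/2}$. Since $(N/t)^{(d-2)/2}=t$,
$$I:=\sum_{j<J}I_j\le C\big(\log N+(N/t)^{(d-2)/2}\big)\le Ct.$$
Separating the indices with $2^j\le t$ from the others, we also get $\sum_{j<J}p_jI_j\le C+I/t\le C$.

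The measure $m'=I^{-1}\sum_{j<J}p_j\eta_j$ is an average of measures $p_j\delta_x$ with $x\in K_{p_j}$. By Lemma 1(b) it is admissible, and so is $m=(m_*+m')/2$. Neither depends on $\rho$. By (13), (14), (10) and (1),
$$\rho(f)\le CI\,D_{20}m'(f)+C\max_{CtB}f\le D_{Ct}m(f).$$
Lemma 2 now gives $\kappa(\mathcal N)\le CN^{1-2/d}$. ∎
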